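\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{main}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmp}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\begin{frontmatter}

\title{Minimal time in the spaces of ensembles of points and the regularity of control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the time in which one bounded open-loop control steers an ensemble of points of a closed manifold of dimension at least two. The system is control-linear and satisfies an open Lie rank condition on pairs of points and on $2$-jets. Let $T(\delta)$ be the worst-case time of exact steering for finite $\delta$-separated ensembles. We prove that $c\Lambda(\delta^{-c})\le T(\delta)\le C\Lambda(\delta^{-C})$, where $\Lambda$ measures the accuracy with which short flows of the system obey Bernstein's inequality. The same function governs $L_p$-approximate steering of continual ensembles.

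For finite and sufficiently large $r$, almost every $C^r$ system with at least two controls has $T(\delta)\asymp\log(1/\delta)$. It thus steers $N$ polynomially separated points exactly in time $O(\log N)$. It also brings a continual ensemble exponentially fast, in $L_p$, to any target which is a H\"older function of the initial position. Almost every $C^\infty$ system exceeds the logarithmic time by at most a prescribed, arbitrarily slowly growing factor. Finally, under the rank condition, $T(\delta)/\log(1/\delta)\to\infty$ if and only if the system is $C^\infty$ in a suitable atlas.
\end{abstract}

\end{frontmatter}

\section{Introduction and problem setting}

Throughout the paper $M$ is a compact connected $C^\infty$ Riemannian manifold without boundary, of dimension $n\ge2$, with distance $d$. Following A.~Agrachev and A.~Sarychev \cite{AS20}, we call a continuous map $\alpha:\Theta\to M$ of a compact parameter set an {\it ensemble of points}. All its points are driven by one system and one measurable control:
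\begin{equation}\label{cls}
\dot x=\sum_{j=1}^s f_j(x)u_j(t),\qquad \sum_{j=1}^s|u_j(t)|\le1 .
\end{equation}
The vector fields $f_j$ are of class $C^r$, $3\le r\le\infty$.

\begin{defn}
We denote by $\A_T$ the set of time-$T$ maps of \eqref{cls}. Its elements are called flows of cost at most $T$. A flow $g$ steers the ensemble $\alpha$ to the ensemble $g\circ\alpha$.
\end{defn}

The sets $\A_T$ increase with $T$, and $\A_T^{-1}=\A_T$, $\A_T\circ\A_{T'}=\A_{T+T'}$. For unconstrained controls on a fixed time interval, the cost corresponds to the $L_1$-norm of the control.

\begin{defn}
A finite ensemble $(\alpha_1,\dots,\alpha_N)$ is $\delta$-separated if $d(\alpha_i,\alpha_k)\ge\delta$ for $i\ne k$. The minimal time $T(\delta)$ is the infimum of those $T$ for which, whatever $N$ is, each $\delta$-separated $N$-point ensemble can be steered exactly to each other one by a flow from $\A_T$.
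\end{defn}

It is proved in \cite{AS20} that for each $N$ a generic system is exactly controllable in the space of $N$-point ensembles. That paper also gives a sufficient condition for approximate steering of continual ensembles. Neither result bounds the cost. The question we address is what has to be paid for the size of the ensemble.

A $\delta$-separated ensemble may contain about $\delta^{-n}$ points, each with its own destination. Just two points already give
\begin{equation}\label{triv}
T(\delta)\ge c\log(1/\delta)
\end{equation}
for small $\delta$, because distances grow at most exponentially in time. We will see that for a typical system of high but finite smoothness \eqref{triv} is sharp. Up to a constant factor, it is no harder to steer $\delta^{-n}$ points than to steer two. For a $C^\infty$ system this never happens.

Both facts follow from a two-sided estimate of $T(\delta)$, valid for every system which meets a finite rank condition. The condition and the function $\Lambda$ entering the estimate are introduced in Section~\ref{defect}. Section~\ref{finite} contains the estimate (Theorem~\ref{time}) and its form for typical systems (Theorem~\ref{generic}). Continual ensembles are treated in Section~\ref{continual} (Theorem~\ref{cont}). Theorem~\ref{rigid} of Section~\ref{inverse} goes in the opposite direction and recovers the smoothness of a system from its minimal time. In Section~\ref{disc} we comment on the formulations and on the origin of the methods. Sections~\ref{shears}--\ref{proofrigid} contain the proofs.

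Controllability of ensembles of points has been studied further in connection with deep learning; see \cite{AS22,AL,CLT}. In \cite{CLT} five vector fields are shown to steer all finite ensembles of a bounded domain, and the absence of estimates for the size of the controls is pointed out. Pairs of vector fields whose flows are dense in the identity component of the diffeomorphism group are constructed in \cite{DeT,JC} on spheres and other homogeneous spaces. These results are qualitative. Quantitative constructions exist for neural differential equations of a special form, where the weights are the controls \cite{RZ,AHZ}. In \cite{CLLS} the minimal time of approximation by flows is interpreted as a sub-Finsler distance. In the present paper the finitely many vector fields are fixed and have no special form.

\section{Rank condition and Bernstein defect}\label{defect}

We regard $M$ as a submanifold of a Euclidean space. Vector fields and displacements $g-\Id$ are then vector-valued functions on $M$. We write $\|\cdot\|_k$ for their $C^k$-norms, and $g^*X=(Dg)^{-1}X\circ g$ for the pull-back of a field. The letters $c,C$ denote positive constants which depend only on $M$ and on the system, and may change from line to line.

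By the Gronwall lemma each $g\in\A_T$ is $e^{CT}$-Lipschitz and $\|g\|_3\le Ce^{CT}$. If $T\le1$, then $\|g-\Id\|_3\le CT$.

\begin{asmp}[rank condition]\label{rank}
For some integer $\kappa\le r-4$ the span $\mathcal L$ of the iterated Lie brackets of $f_1,\dots,f_s$ of length at most $\kappa$ has the following properties:
\begin{enumerate}[(i)]
\item at each $x\in M$, every $2$-jet of a vector field is the jet of an element of $\mathcal L$;
\item $\{(X(x),X(y))\mid X\in\mathcal L\}=T_xM\times T_yM$ whenever $x\neq y$.
\end{enumerate}
\end{asmp}

We say that a property holds for {\it almost every} system of class $C^r$ if there is a finite-dimensional space $\mathcal P$ of $s$-tuples of $C^r$ fields such that, for every $C^r$ tuple $f$, the property holds for $f+p$ for Lebesgue almost all $p\in\mathcal P$. This is prevalence with a finite-dimensional probe \cite{HSY}. In particular such a property is dense.

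\begin{prop}\label{rankgen}
Assumption~\ref{rank} is an open condition. There is $r_0=r_0(n)$ such that for $s\ge2$ and $r_0\le r\le\infty$ it holds for almost every system of class $C^r$.
\end{prop}

A trigonometric polynomial $V$ of degree $\lambda$ satisfies Bernstein's inequality $\|V'\|_0\le\lambda\|V\|_0$. We measure how far the short flows of the system can violate it.

\begin{defn}
The Bernstein defect of system \eqref{cls} is
\[
a(\lambda)=\sup\left\{\|D(g-\Id)\|_0-\lambda\|g-\Id\|_0\ \middle|\ g\in\A_{1/\lambda}\right\},\qquad\lambda\ge1 .
\]
We put $\Lambda(\lambda)=\min\{\lambda,\ \log(1/a(\lambda))\}$.
\end{defn}

The function $a$ is nonincreasing and $0\le a(\lambda)\le C/\lambda$. Hence $\Lambda$ is nondecreasing, and $\frac12\log\lambda\le\Lambda(\lambda)\le\lambda$ for large $\lambda$.

Smoothness makes the defect small. The interpolation inequality $\|V\|_1\le C_k\|V\|_0^{1-1/k}\|V\|_k^{1/k}$ gives
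\begin{equation}\label{smooth}
a(\lambda)=O(\lambda^{-k})\ \text{ for every }k,\qquad\text{if }r=\infty .
\end{equation}
Lower bounds can be read off from two of the fields.

\begin{prop}\label{diff}
Let $\lambda$ be large, let $m\le\lambda$ be a positive integer, and let $\Delta=(e^{\rho f_i})^*-I$ with $\rho=\lambda^{-3}$. Then
\[
\|\Delta^mf_j\|_0\le\lambda^{-m}\|f_j\|_0+2^m\sqrt{a(\lambda)} .
\]
\end{prop}

Both propositions are proved in Section~\ref{proofgeneric}.

\section{Minimal time for finite ensembles of points}\label{finite}

\begin{main}[minimal time]\label{time}
Under Assumption~\ref{rank} there are $c,C>0$ such that for all sufficiently small $\delta$
\[
c\,\Lambda(\delta^{-c})\le T(\delta)\le C\,\Lambda(\delta^{-C}).
\]
The lower bound holds without Assumption~\ref{rank}.
\end{main}

On logarithmic scales the powers in the arguments affect only the constants.

\begin{cor}
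Let Assumption~\ref{rank} hold and let $\beta\ge1$. Then $T(\delta)\asymp\log^\beta(1/\delta)$ if and only if $\Lambda(\lambda)\asymp\log^\beta\lambda$. In particular $T(\delta)\asymp\log(1/\delta)$ if and only if $a(\lambda)\ge\lambda^{-C}$ for some $C$ and all large $\lambda$. $\Box$
\end{cor}

The next result is a quantitative counterpart of the genericity theorem of \cite{AS20}.

\begin{main}[typical systems]\label{generic}
Let $s\ge2$.
\begin{enumerate}[(i)]
\item If $r_0\le r<\infty$, then almost every system of class $C^r$ satisfies Assumption~\ref{rank} and has $\Lambda(\lambda)\asymp\log\lambda$. Consequently
\[
T(\delta)\asymp\log(1/\delta).
\]
\item Let $\varphi(\delta)\to\infty$ as $\delta\to0$. Then almost every system of class $C^\infty$ satisfies $T(\delta)\le\varphi(\delta)\log(1/\delta)$ for all sufficiently small $\delta$.
\end{enumerate}
\end{main}

In case (i), ensembles of $N$ points separated by a fixed negative power of $N$ are steered one to another in time $O(\log N)$. In case (ii) the factor $\varphi$ cannot be replaced by a constant, by \eqref{smooth} and Theorem~\ref{time}.

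\section{Rate of approximate steering for continual ensembles}\label{continual}

Let $\Theta$ be a compact metric space with a Borel probability measure. As in \cite{AS20}, the $L_p$-distance between two ensembles $\gamma,\omega$ is the $L_p(\Theta)$-norm of $d(\gamma(\theta),\omega(\theta))$.

\begin{main}[continual ensembles]\label{cont}
\
\begin{enumerate}[(i)]
\item Let Assumption~\ref{rank} hold, let $\delta$ be sufficiently small, and let $\eps\ge\delta$. Suppose that
\[
d(\alpha(\theta),\alpha(\theta'))\le\delta\ \Longrightarrow\ d(\omega(\theta),\omega(\theta'))\le\eps .
\]
Then some flow $g$ of cost at most $C\Lambda(\delta^{-C})$ satisfies $d(g(\alpha(\theta)),\omega(\theta))\le2\eps$ outside a set of measure at most $\delta$. The constants do not depend on $\Theta,\alpha,\omega$.
\item Let $\Theta$ be a unit cube with Lebesgue measure and let $\alpha$ be nonconstant. For each sufficiently small $\delta$ there is a $1$-Lipschitz target $\omega$ such that no flow of cost at most $c\Lambda(\delta^{-c})$ steers $\alpha$ to within $L_1$-distance $\delta$ of $\omega$.
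\end{enumerate}
\end{main}

In (i) the two ensembles need not be diffeotopic, or even homotopic. Taking $\delta=e^{-cT}$ we obtain the following.

\begin{cor}
Let Assumption~\ref{rank} hold and $\Lambda(\lambda)\asymp\log\lambda$, as in Theorem~\ref{generic}(i). Suppose that $d(\omega(\theta),\omega(\theta'))\le L\,d(\alpha(\theta),\alpha(\theta'))^\beta$ for some $L,\beta>0$, and let $1\le p<\infty$. Then there is $c'>0$ such that for all large $T$ the ensemble $\alpha$ can be steered in time $T$ to within $L_p$-distance $e^{-c'T}$ of $\omega$. $\Box$
\end{cor}

\subsection{The effect of one nonsmooth field: basic example}

On the flat torus $\mathbb T^2\subset\R^4$ take the $18$ fields
\[
\phi(x_1)\psi(x_2)\,\partial/\partial x_i,\qquad \phi,\psi\in\{1,\sin,\cos\},\quad i=1,2 .
\]
Assumption~\ref{rank} holds with $\kappa=1$. Short flows extend holomorphically to a fixed strip, with a uniform bound. Truncating their Fourier series and applying Bernstein's inequality, we get $a(\lambda)\le Ce^{-c\lambda}$. Thus $T(\delta)\ge c\delta^{-c}$, and the worst-case error for Lipschitz targets decays at best as a power of the time.

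Now add the single field $f=(\max\{\sin x_1,0\})^6\,\partial/\partial x_2$, which is of class $C^5$. Apply Proposition~\ref{diff} to $\partial/\partial x_1$ and $f$ with $m=19$. At $x_1=-18\rho$ only one term of $\Delta^{19}f$ is nonzero, so $\|\Delta^{19}f\|_0\ge\sin^6\rho\ge c\lambda^{-18}$. Hence $a(\lambda)\ge c\lambda^{-36}$. The enlarged system has $T(\delta)\asymp\log(1/\delta)$, and it approaches H\"older targets exponentially fast.

\section{Minimal time and smoothness of the system}\label{inverse}

A $C^\infty$ system may be written in a finitely smooth atlas. This destroys its smoothness but does not change how it moves ensembles. Under the rank condition this is the only way in which a nonsmooth system can be slow at all scales.

\begin{main}[inverse theorem]\label{rigid}
Under Assumption~\ref{rank} the following statements are equivalent:
\begin{enumerate}[(a)]
\item $T(\delta)/\log(1/\delta)\to\infty$ as $\delta\to0$;
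\item $f_1,\dots,f_s$ belong to a linear space of $C^1$ vector fields which is closed under the Lie bracket;
\item $M$ has a $C^\infty$ atlas, $C^2$-compatible with the given one, in which $f_1,\dots,f_s$ are of class $C^\infty$.
\end{enumerate}
\end{main}

Thus, under Assumption~\ref{rank}, if a single iterated bracket fails to be $C^1$, then $T(\delta)\le C\log(1/\delta)$ along a sequence $\delta\to0$.

\section{Discussion of the formulations}\label{disc}

The Rashevsky--Chow theorem derives controllability from the rank of the Lie brackets. For ensembles, Theorem~\ref{time} shows that once the finite rank condition holds, the order of the cost is a matter of regularity. Theorems~\ref{time} and~\ref{rigid} play the roles of the direct and inverse theorems of approximation theory \cite{DL}, except that here smoothness is a disadvantage.

Genericity in \cite{AS20} is understood in the sense of Baire. Theorem~\ref{generic}(i) is false in that sense. Indeed, $a(\lambda)$ depends continuously on the fields. So for each $k$ the tuples with $a(\lambda)<\lambda^{-k}$ for some $\lambda>k$ form an open set, which is dense by \eqref{smooth}. On the intersection of these sets $\limsup T(\delta)/\log(1/\delta)=\infty$.

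The results have the following limits. When $\Lambda$ grows as a power, Theorem~\ref{time} does not identify the exponent of $T(\delta)$. Assumption~\ref{rank} excludes volume-preserving systems. Theorem~\ref{cont} says nothing about $C^0$-approximate steering. Finally, our controls oscillate rapidly, and the cost does not count their switchings.

Several ideas in the proofs have known sources. The lower bounds use metric entropy in the manner of \cite{KT}. Rescaling by a contraction is a standard tool for groups of diffeomorphisms; see \cite{LR}. Lemma~\ref{wave} is a quantitative variant of Beurling's theorem on approximating an exponential by translates of a given function \cite{Beu}. Our use of it parallels the universality of nonpolynomial activation functions \cite{LLPS}. Small displacements are magnified in \cite{CLT} by an external readout map; here the system magnifies them itself. The equivalence of (b) and (c) in Theorem~\ref{rigid} is of the kind established in much greater generality by B.~Street \cite{Str}, and we include a short proof for our case. The new part of that theorem is the link with (a).

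\section{Realization of shears}\label{shears}

In this section Assumption~\ref{rank} is in force. We show that one flow which violates Bernstein's inequality suffices to produce shears with arbitrary profiles. Continuity of a family of flows refers to the $C^0$-topology.

\subsection{Commutators and affine maps}

\begin{lem}\label{jets}
\
\begin{enumerate}[(a)]
\item For each bracket $X$ of length at most $\kappa$ there is a continuous family of flows $\Gamma_t$, $|t|\le1$, of cost at most $C|t|^{1/\kappa}$, with $\|\Gamma_t-\Id-tX\|_0\le C|t|^{1+1/\kappa}$.
\item There is $\sigma_0>0$ such that each $2$-jet at $x\in M$, at distance $\sigma\le\sigma_0$ from the jet of the identity, is the jet of a flow of cost at most $C\sigma^{1/\kappa}$. For fixed $x$ the flow depends continuously on the jet.
\item Each pair of distinct points can be steered to each other such pair. Each point can be steered to each other point at cost at most $C$.
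\end{enumerate}
\end{lem}

\begin{proof}
This is the usual proof of the Rashevsky--Chow theorem (see \cite{Jean}); we check the smoothness needed. Let $X$ have length $m$. The corresponding nested commutator of $e^{t_1f_{j_1}},\dots,e^{t_mf_{j_m}}$ is the identity when some $t_i$ vanishes. It therefore equals $\Id+t_1\cdots t_mG(t_1,\dots,t_m,\cdot)$, where $G\in C^{r-m}\subset C^4$ and $G(0,\cdot)=\pm X$. Taking $|t_i|=|t|^{1/m}$, with a suitable sign of $t_1$, gives (a).

The $2$-jet of $\Gamma_t$ at $x$ is a $C^1$ function of $(t,x)$. Compose such families for brackets whose jets at $x$ form a basis. The inverse function theorem and the compactness of $M$ give (b). The same argument shows that the orbits in $M$ and in the space of pairs of distinct points are open. Both spaces are connected and $M$ is compact, whence (c).
\end{proof}

Fix $o\in M$. By (b), a composition of several flows gives a flow $h$ with $h(o)=o$ and $Dh(o)=\frac12I$. We linearize it in the classical way \cite{Ste}. In a small chart centered at $o$ we have $\|h^k\|_3=O(0.6^k)$, and hence $\|2^{k+1}h^{k+1}-2^kh^k\|_3=O(0.72^k)$. The limit of $2^kh^k$ is a $C^3$ chart in which $h(x)=x/2$. This relation extends the chart to the basin of attraction $U$ of $o$.

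From now on we identify $U$ with $\R^n$, and $B_R$ is the open ball of radius $R$ about $o=0$. A flow $g$ {\it realizes} a map $\phi:\R^n\to\R^n$ {\it on $E$ within $\eta$} if $g(E)\subset U$ and $|g-\phi|\le\eta$ on $E$.

Suppose $k$ maps are $K$-Lipschitz, $K\ge1$, and are realized within $\eta$ on the $kK^k\eta$-neighborhoods of the sets to which they are applied. Then their composition is realized within $kK^k\eta$. We use this without comment when choosing accuracies.

\begin{lem}\label{affine}
Let $K\ge2$. An affine map $Ax+b$ with $\det A\ge0$ and $\|A\|,|b|\le K$ is realized on $B_K$ within $1/K$ at cost at most $C\log K$. For affine maps in a fixed neighborhood of the identity, the flow can be chosen to depend continuously on the map.
\end{lem}

\begin{proof}
After raising the small singular values of $A$ to $K^{-3}$, we may assume $\det A>0$ and $\|A^{-1}\|\le K^3$. By the polar decomposition, $A$ is a product of at most $C\log K$ matrices close to $I$. If $2^{-k}K$ is small, Lemma~\ref{jets}(b) gives a flow $g$ of cost at most $C\log K$ with
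\[
g(x)=2^{-k}b+Ax+O(K^C|x|^2),\qquad|x|\le K^{-C}.
\]
Then $h^{-k}gh^k(x)=b+Ax+O(2^{-k}K^{C})$ on $B_K$. Take for $k$ a large multiple of $\log K$. Near the identity one application of Lemma~\ref{jets}(b) is enough, which gives continuity.
\end{proof}

The rest of the section proves the following statement.

\begin{prop}\label{shear}
Let $K$ be large and $i\ne j$. Let $p:\R\to\R$ be $K$-Lipschitz with $|p|\le K$. Then the shear $x\mapsto x+p(x_i)e_j$ is realized on $B_K$ within $1/K$ at cost at most $C\Lambda(K^C)$. The flow can be chosen to depend continuously on $p$ in the uniform norm.
\end{prop}

We write $S_p(x)=x+p(x_1)e_2$.

\subsection{From the defect to an oscillation}

\begin{lem}\label{osc}
Let $\lambda$ be large and $a=a(\lambda)>0$. There exist
\begin{itemize}
\item a field $Y=\gamma(g^*X-X)$, where $g\in\A_{1/\lambda}$, $X$ is a bracket of length at most $\kappa$, and $0<\gamma\le Ca^{-2}$;
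\item a scale $\rho$ with $ca^2\le\rho\le C\lambda^{-1/2}$;
\item coordinates $x\mapsto g_0(O(x))$, $x\in B_1$, where $g_0\in\A_C$ and $O$ is an orientation-preserving Euclidean motion with $|O(0)|\le1$,
\end{itemize}
such that in these coordinates the function $w(\xi)=Y(\rho\xi)$, $|\xi|<1/\rho$, satisfies
\begin{equation}\label{w}
|w|\le C\rho^{-1/2},\qquad|w(\xi)-w(\xi')|\le C|\xi-\xi'|^{1/2},\qquad|w_2(e_1)-w_2(0)|\ge c .
\end{equation}
\end{lem}

\begin{proof}
Choose $g=\Id+V\in\A_{1/\lambda}$ with $b:=\|DV\|_0\ge\lambda\|V\|_0+a/2$. Note that $b\le C/\lambda$. The brackets span the tangent spaces, so $|DV(x)X(x)|\ge cb$ for some point $x$ and some bracket $X$ of length at most $\kappa$. The field $W=g^*X-X$ satisfies $W=X\circ g-X-DV\,X-DV\,W$. Hence
\[
\|W\|_0\le Cb,\qquad W=-DV\,X+O(b/\lambda).
\]
The integral of $DV\,X$ along a trajectory of $X$ is an increment of $V$, so its norm is at most $2b/\lambda$. Thus the mean of $W$ over the trajectory of duration $\lambda^{-1/2}$ issued from $x$ is $O(b\lambda^{-1/2})$, while $|W(x)|\ge cb$. It follows that
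\[
H:=\sup_{y\ne y'}\frac{|W(y)-W(y')|}{d(y,y')^{1/2}}\ge cb\lambda^{1/4}\ge\|W\|_0 .
\]
Since $\|W\|_1\le C$, the supremum is attained at a pair $y,y'$. Put $\rho=d(y,y')$. From $H\sqrt\rho\le C\min\{b,\rho\}$ we get $ca^2\le\rho\le C\lambda^{-1/2}$.

Let $\gamma=1/(H\sqrt\rho)$ and take $g_0\in\A_C$ with $g_0(o)=y$. The coordinates given by $g_0$ on $B_2$ have uniformly bounded $C^3$ distortion. As $\|W\|_0\le H$, the first two inequalities in \eqref{w} hold in them. Moreover $v=w(\xi')-w(0)$ satisfies $|v|\ge c$, where $\xi'$ corresponds to $y'$ and $|\xi'|\le C$.

It remains to find an increment of $w$ transversal to the segment along which it is taken. Choose $\zeta\perp v$ with $|\zeta|=R_0$, a large constant. Let $\Pi,\Pi'$ be the orthogonal projections onto $\zeta^\perp$ and $(\zeta-\xi')^\perp$. Then $\|\Pi-\Pi'\|\le C/R_0$, so
\[
\Pi\bigl(w(\zeta)-w(0)\bigr)-\Pi'\bigl(w(\zeta)-w(\xi')\bigr)=v+O(R_0^{-1/2}).
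\]
One of the two terms on the left has norm at least $|v|/3$. Move the origin to the initial point of the corresponding segment. Direct $e_1$ along the segment and $\pm e_2$ along that term. Multiplying $\rho$ by the length of the segment, we obtain \eqref{w}.
\end{proof}

\subsection{From an oscillation to a pure wave}

\begin{lem}\label{wave}
Let $\phi:\R\to\R$ satisfy $|\phi(z)-\phi(z')|\le C_0|z-z'|^{1/2}$ and $|\phi(1)-\phi(0)|\ge1/C_0$. For each large $R$ there are $\nu\in[1/C,C]$ and at most $R^C$ pairs $(b_l,\mu_l)\in\R\times\mathbb C$, with $|b_l|,|\mu_l|\le R^C$, such that
\[
\Bigl|\sum_l\mu_l\bigl(\phi(z+b_l)-\phi(z)\bigr)-e^{i\nu z}\Bigr|\le1/R,\qquad|z|\le R .
\]
The constants depend only on $C_0$.
\end{lem}

\begin{proof}
Fix an even real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_t(z)=t\chi(tz)$. The H\"older bound gives $|\phi-\chi_t*\phi|\le Ct^{-1/2}$ and $|(\chi_{1/t}*\phi)'|\le Ct^{-1/2}$. Fix a large constant $t$ and put $\psi=\chi_t-\chi_{1/t}$. Then $|\psi*\phi|\ge c$ at $0$ or at $1$.

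Let $K=R^3$. A smooth partition of unity at scale $1/K$ on the frequency axis splits $\psi$ into at most $CK$ functions $\psi_j$. Each has zero mean, has spectrum within $1/K$ of $j/K$, and satisfies
\[
|\psi_j(z)|\le CK^{-1}(1+|z|/K)^{-3}.
\]
For some $j$ the function $F=\psi_j*\phi$ has modulus at least $c/K$ at $0$ or at $1$. As $\phi$ is real, we may take $\nu=j/K$ positive, and then $\nu\in[1/C,C]$. Everywhere $|F|\le C\sqrt K$.

Let $z_0$ maximize $|F(z)|/(1+|z|/K)$. Then
\[
|F(z_0)|\ge c/K,\qquad|z_0|\le CK^{5/2},\qquad|F(z_0+z)|\le|F(z_0)|(1+|z|/K).
\]
The function $F_0=e^{-i\nu z}F$ has spectrum in $[-1/K,1/K]$, so $F_0'=\chi_{1/K}'*F_0$. Therefore $|F_0'(z_0+z)|\le C|F(z_0)|/K$ for $|z|\le K$. For $|z|\le R$ this yields
\[
e^{i\nu z}+O(R/K)=\frac{F(z_0+z)}{F(z_0)}=\int\frac{\psi_j(z_0-b)}{F(z_0)}\bigl(\phi(z+b)-\phi(z)\bigr)\,db .
\]
Restrict the integral to $|b|\le K^4$, and in $\phi(z+b)$ round $b$ to a multiple of $K^{-4}$. Both errors are $O(1/K)$, and the integral becomes a sum of the required form.
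\end{proof}

\subsection{Modulated shears}

A large dilation of the wave has a cost which we cannot pay many times. We therefore use only dilations very close to the identity. They produce a narrow band of frequencies around a high carrier frequency $\Omega$.

\begin{lem}\label{modul}
Let $m$ be a large integer, $\Omega=m^{\kappa+1}$ and $0<\eta\le1/\Omega$. The shears $S_p$ with
\[
p(z)=\mathrm{Re}\sum_{|k|\le m}c_ke^{i(\Omega+k)z},\qquad|c_k|\le m,
\]
are realized on $\{|x_1|\le2,\ |x|\le1/\eta\}$ within $\eta$, continuously in $(c_k)$, at cost at most $C\log(1/a(\eta^{-C}))$.
\end{lem}

\begin{proof}
Put $R=\eta^{-4}$ and $\lambda=R^{C_1}$, with a large constant $C_1$. We may assume $a=a(\lambda)>0$. We work in the coordinates of Lemma~\ref{osc}. Apply Lemma~\ref{wave} to $\phi(z)=w_2(ze_1)$, extended by constants. The extension is never evaluated, because $R^C\ll1/\rho$.

{\it Step 1: a vector field with the required profile.} Let $\sigma_k=1+k/\Omega$. By Lemma~\ref{jets}(b) there are flows $\tau_l$ and $h_k$ with
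\[
\tau_l(0)=\rho b_le_1,\quad D\tau_l(0)=I,\qquad h_k(0)=0,\quad Dh_k(0)=\sigma_kI .
\]
Their costs are at most $C(\rho R^C)^{1/\kappa}$ and $C/m$ respectively. Define
\[
Z_k=\sigma_k\,h_k^*\sum_l\mu_l(\tau_l^*Y-Y),\qquad Z=\mathrm{Re}\sum_{|k|\le m}c_kZ_k .
\]
Let $|z|\le R/2$. At the point $\rho ze_1$ the map $\tau_lh_k$ has value $\rho(\sigma_kz+b_l)e_1+O(\rho^2R^2)$ and differential $\sigma_kI+O(\rho R)$. By \eqref{w},
\[
\sigma_k\bigl((\tau_lh_k)^*Y\bigr)(\rho ze_1)=w\bigl((\sigma_kz+b_l)e_1\bigr)+O(R\sqrt\rho).
\]
The same holds for $h_k$ alone, with $b_l$ replaced by $0$. For large $C_1$ the second component of $Z_k(\rho ze_1)$ is thus $e^{i\nu\sigma_kz}+O(1/R)$. Put $L=\rho\Omega/\nu$. Then
\begin{equation}\label{profile}
\langle Z(Lx_1e_1),e_2\rangle=p(x_1)+O(\eta^2),\qquad|x_1|\le2 .
\end{equation}

{\it Step 2: a small motion along $Z$ has bounded cost.} Let $Q$ stand for $a^{-C}$. Since $a\le C/\lambda$, it absorbs constants and powers of $\lambda$. Say that a field $Z'$ has {\it price} $\tau$ if $\|Z'\|_1\le Q$ and there is a continuous family $G_t\in\A_\tau$, $|t|\le1/Q$, with
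\[
\|G_t-\Id-tZ'\|_0\le Q|t|^{1+1/\kappa}.
\]
The following rules hold, each at the expense of replacing $Q$ by a fixed power of it.
\begin{itemize}
\item A bracket of length at most $\kappa$ has price $1/\lambda$, by Lemma~\ref{jets}(a).
\item Pull-back by a flow $g'$ of cost $\sigma\le1$ adds $2\sigma$ to the price. Use $(g')^{-1}G_tg'$.
\item In a real linear combination of at most $Q$ fields, with coefficients bounded by $Q$, the prices add up. Compose the families, multiplying $t$ by the coefficients.
\end{itemize}
Hence $Y$ has price $4/\lambda$. For large $C_1$, the real and imaginary parts of $\sum_l\mu_l(\tau_l^*Y-Y)$ have price $R^C\lambda^{-1/(2\kappa)}\le1/m$. Those of $Z_k$ have price $C/m$, and $Z$ has price $C$. The rules were nested to a bounded depth only, so $Q$ remains a fixed power of $1/a$. The resulting family $G_t$ for $Z$ depends continuously on $(c_k)$.

{\it Step 3: magnification.} Let $A=\diag(L,t,\sqrt t,\dots,\sqrt t)$. We have $1/L\le Q$ and $1/\eta\le Q$. For $|x|\le1/\eta$ the point $Ax$ is within $Q\sqrt t$ of $Lx_1e_1$. So for $|x_1|\le2$
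\[
A^{-1}G_t(Ax)=x+\langle Z(Lx_1e_1),e_2\rangle e_2+O\bigl(Q^C(t^{1/2}+t^{1/\kappa})\bigr).
\]
Take $t=a^{C_2}$ with a large constant $C_2$. By \eqref{profile} the right-hand side is $S_p(x)+O(\eta^2)$.

In the coordinates of $U$ the map just obtained is $(OA)^{-1}\circ g_0^{-1}G_tg_0\circ OA$. The middle factor is a flow of bounded cost. By Lemma~\ref{affine}, the two affine factors are realized within $t^C$ at cost at most $C\log(1/a)$.
\end{proof}

\subsection{Squaring a profile. Proof of Proposition~\ref{shear}}

Let $A_t=\diag(1,t,1,\dots,1)$ and $L_t(x)=x-tx_2e_1$. Suppose $P\ge1$ bounds $p,p',p''$ on $[-3,3]$. Then for $|b|\le1$, $0<t\le1/(2P)$, $|x_1|\le2$ and $|x|\le P$,
\begin{equation}\label{square}
A_t^{-1}S_{-p}L_{bt}S_pA_t(x)=S_{bpp'}(x)+O(tP^3).
\end{equation}
Indeed, put $y=tx_2+p(x_1)$. The first two coordinates of the left-hand side are $x_1-bty$ and $x_2+t^{-1}(p(x_1)-p(x_1-bty))$. At the intermediate steps $x_1$ changes by at most $2tP$, and the point stays in $B_{CP}$.

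By Lemma~\ref{affine} and a linear conjugation, Proposition~\ref{shear} reduces to the following task. Given a $1$-Lipschitz $q$ with $|q|\le1$, realize $S_q$ on $B_1$ within $\eta=K^{-C}$, continuously in $q$. We do this in two ways. The cheaper one has cost at most $C\Lambda(\eta^{-C})$.

{\it First way: cost $C\log(1/a(\eta^{-C}))$.} Extend $q|_{[-1,1]}$, by a continuous linear rule, to a $C$-Lipschitz $2\pi$-periodic function with zero mean. Its Fej\'er mean of degree $m=\lceil\eta^{-2}\rceil$ is $\eta/2$-close to it. This mean is the derivative $v'$ of a real trigonometric polynomial $v$ with bounded coefficients. Let $\Omega=m^{\kappa+1}$ and
\[
p_\pm=(v\pm1)\cos\Omega z,\qquad\tilde p_\pm=(v\pm1)\sin\Omega z .
\]
Then $p_\pm p_\pm'+\tilde p_\pm\tilde p_\pm'=(v\pm1)v'$, so the carrier disappears. Half the difference of these two expressions is $v'$. Thus $S_{v'}$ is a composition of four shears $S_{bpp'}$, with $b=\pm\frac12$ and $p$ as in Lemma~\ref{modul}. Apply \eqref{square} to each, with $P=\Omega^3$ and $t=\eta/P^4$. Realize the twenty factors within $t^C$ by Lemmas~\ref{affine} and~\ref{modul}.

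{\it Second way: cost $\eta^{-C}$.} Let $m_k=2^k+1$. We claim that there is $C_3$ with the following property. For $\ell\ge m_k$ and $|b|\le1$, the shear $S_{bz^{m_k}}$ is realized within $e^{-\ell}$ on $\{|x_1|\le1+2^{-k},\ |x|\le e^\ell\}$, continuously in $b$, at cost at most $C_3^{k+1}\ell$.

For $k=0$ take a flow with $2$-jet $x+cbx_1^2e_2$ at the origin. Conjugate it by $\diag(t,ct^2,t,\dots,t)$, where $t=e^{-C\ell}$. The result is $S_{bz^2}+O(te^{3\ell})$.

To pass from $k$ to $k+1$, note that $pp'=m_kz^{m_{k+1}}$ for $p=z^{m_k}$. Use \eqref{square} with $b/m_k$ in place of $b$, and with $P$ and $1/t$ of the form $e^{C\ell}$. This takes two shears of level $k$ and three linear maps, all with $C\ell$ in place of $\ell$. Only the factor $L_{bt/m_k}$ depends on $b$, and it is close to the identity. The claim follows.

Now choose $m=m_k$ of order $\eta^{-3}$, and replace $q$ by its Bernstein polynomial of degree $m$ on $[-1,1]$. The error is at most $\eta/2$. The integer polynomials $(mz+j)^m$, $0\le j\le m$, form a basis of the polynomials of degree at most $m$. By Cramer's rule the Bernstein polynomial equals
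\[
\sum_{j=0}^mb_j\Bigl(\frac{z+j/m}{2}\Bigr)^m,\qquad|b_j|\le e^{m^C},
\]
with $b_j$ depending linearly and continuously on $q$. Each term defines a shear which is conjugate to one covered by the claim, by an affine map independent of $q$. Realizing these $m+1$ shears with $\ell=m^C$ costs at most $m^C$. $\Box$

\section{Proof of Theorems \ref{time} and \ref{cont}}

\subsection{Upper bounds}

\begin{lem}\label{gather}
Let Assumption~\ref{rank} hold. For each Borel probability measure $\mu$ on $M$ and each integer $k\ge1$ there is a flow $g$ of cost at most $Ck$ with $\mu(g^{-1}(B_1))\ge1-2^{-k}$. In particular any $N\ge2$ points can be brought into $B_1$ at cost at most $C\log N$.
\end{lem}

\begin{proof}
By Lemma~\ref{jets}(c) and compactness, there are flows $g_1,\dots,g_q$ fixing $o$ such that the sets $g_i^{-1}(B_1)$ cover $M$. Replace $g_i$ by $g_ih^l$ with one large $l$. The covering property persists, and now $g_i(B_1)\subset B_1$. For any measure, one of the $g_i$ brings into $B_1$ at least the fraction $1/q$ of the mass lying outside. Iterate.
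\end{proof}

{\it Upper bound in Theorem~\ref{time}.} Let $\alpha,\omega$ be $\delta$-separated $N$-point ensembles, so that $N\le C\delta^{-n}$. Flows can be inverted. By Lemma~\ref{gather} we may therefore assume, at cost $C\log(1/\delta)$, that both ensembles lie in $B_1$ and are $\delta^C$-separated.

Under a random rotation, a given coordinate of a unit vector has modulus less than $t$ with probability at most $Ct$. Hence, after rotating the coordinates, the numbers $\alpha_{i,1}$ are $\delta^C$-separated, and so are the numbers $\omega_{i,2}$. Shears in the rotated coordinates are available by Lemma~\ref{affine}.

Let $v=(v_1,\dots,v_N)$ with $v_i\in\R^n$ and $|v_i|\le3$. Let $p_1,\dots,p_n$ be the piecewise linear interpolants, constant near infinity, of the data
\[
p_1(\omega_{i,2})=-v_{i,1},\qquad p_j(\alpha_{i,1})=v_{i,j}\quad(j\ge2).
\]
Apply Proposition~\ref{shear} with $K=\delta^{-C}$. It gives flows $g_v$ and $g_v'$, continuous in $v$ and of cost at most $C\Lambda(\delta^{-C})$, which realize on $B_1$ within $1/2$ the maps $x+\sum_{j\ge2}p_j(x_1)e_j$ and $x+p_1(x_2)e_1$. Thus
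\[
g_v(\alpha_i)-g_v'(\omega_i)=\alpha_i-\omega_i+v_i+E_i(v),\qquad|E_i(v)|\le1 .
\]
The continuous map $v\mapsto(\omega_i-\alpha_i-E_i(v))_i$ sends the product of the balls $|v_i|\le3$ into itself. By Brouwer's theorem it has a fixed point $v$. The flow $(g_v')^{-1}g_v$ steers $\alpha$ exactly to $\omega$. $\Box$

\medskip
{\it Proof of Theorem~\ref{cont}(i).} Choose a flow $g_1$ of cost at most $C\log(1/\delta)$ such that $g_1(\alpha(\theta))\in B_1$ outside a set of measure $\delta/2$. Take an integer $K$ of order $\delta^{-C}$ and a cubic grid of mesh $1/K$. For large $C$, two points of $B_1$ in one cell have $g_1$-preimages at distance at most $\delta$.

The {\it core} of a cell consists of its points which lie in $B_1$ at distance at least $K^{-2}$ from the hyperplanes of the grid. By averaging over the shifts of the grid, we may assume that $g_1(\alpha(\theta))$ lies in a core outside a set of measure $\delta/2+2n/K\le\delta$.

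For each core $E$ met by $g_1\circ\alpha$ pick $\theta_E$ with $g_1(\alpha(\theta_E))\in E$. Bring the points $\omega(\theta_E)$ into $B_1$ by a flow $g_2$ of cost at most $C\log K$. Let $C_1$ be a large constant. Choose points $y_E$ within $K^{-C_1}$ of $g_2(\omega(\theta_E))$, whose second coordinates are $K^{-C}$-separated. The following maps send each of these cores $E$ onto the point $y_E$.
\begin{enumerate}[1.]
\item Number by $0,\dots,3K-1$ the grid intervals of the $j$-th axis which meet $[-1,1]$, and let $k_j(x_j)$ be the number of the interval containing $x_j$. By $n-1$ shears add $4\sum_{j\ne2}(3K)^jk_j(x_j)$ to $x_2$. On different cores the new values of $x_2$ differ by at least $K^{-2}$.
\item Apply the linear map $x\mapsto x_2e_1$.
\item The coordinate $x_1$ now determines $E$. By $n-1$ shears add $y_{E,j}$ to $x_j$ for $j\ge2$.
\item Apply the linear map which sets $x_1$ to zero.
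\item The coordinate $x_2$ now determines $E$. By one shear add $y_{E,1}$ to $x_1$.
\end{enumerate}
Each profile is constant on each of finitely many $K^{-C}$-separated sets, so it has a $K^C$-Lipschitz extension bounded by $K^C$. By Lemma~\ref{affine} and Proposition~\ref{shear}, the composition is realized on $B_1$ within $K^{-C_1}$ by a flow $g$ of cost at most $C\Lambda(K^C)$.

If $g_1(\alpha(\theta))\in E$ and $C_1$ is large enough, then $g_2^{-1}gg_1(\alpha(\theta))$ is within $\delta$ of $\omega(\theta_E)$. That point is within $\eps$ of $\omega(\theta)$. $\Box$

\subsection{Lower bounds}

Here Assumption~\ref{rank} is not used.

\begin{lem}\label{entropy}
For large $\lambda$ and $T\ge1$, the set $\A_T$ is covered by at most $\exp(C\lambda^{n+2}T)$ sets of $C^0$-diameter at most $C\lambda Te^{CT-\Lambda(\lambda)}$.
\end{lem}

\begin{proof}
Write $\Lambda=\Lambda(\lambda)$. Take a $\frac1{2\lambda}$-net in $M$ with at most $C\lambda^n$ points, and partition $M$ into at most $Ce^{n\Lambda}$ pieces of diameter at most $e^{-\Lambda}$. Classify the flows in $\A_{1/(2\lambda)}$ according to the pieces into which they send the points of the net. As $\Lambda\le\lambda$, there are at most $\exp(C\lambda^{n+1})$ classes.

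Let $g,g'$ belong to one class and put $V=g^{-1}g'-\Id$. Then $|V|\le Ce^{-\Lambda}$ on the net. Since $g^{-1}g'\in\A_{1/\lambda}$,
\[
\|V\|_0\le Ce^{-\Lambda}+\frac{\|DV\|_0}{2\lambda}\le Ce^{-\Lambda}+\frac12\|V\|_0+a(\lambda).
\]
As $a(\lambda)\le e^{-\Lambda}$, each class has diameter at most $Ce^{-\Lambda}$.

A flow from $\A_T$ is a composition of $\lceil2\lambda T\rceil$ flows from $\A_{1/(2\lambda)}$. Record the class of each factor. Changing one factor within its class changes the composition by at most $Ce^{CT-\Lambda}$.
\end{proof}

Put $\lambda=\delta^{-1/(n+4)}$. Suppose first that $\Lambda(\lambda)\le8\log(1/\delta)$. Then the lower bound of Theorem~\ref{time} follows from \eqref{triv}. For Theorem~\ref{cont}(ii) take a constant target. For $g\in\A_T$, its $L_1$-distance from $g\circ\alpha$ is at least
\[
\tfrac12e^{-CT}\iint d(\alpha(\theta),\alpha(\theta'))\,d\theta\,d\theta' .
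\]

Suppose now that $\Lambda(\lambda)>8\log(1/\delta)$, and let $T=c\Lambda(\lambda)$ with a small $c$. For small $\delta$, Lemma~\ref{entropy} covers $\A_T$ by $\exp(C\lambda^{n+3})=\exp(o(1/\delta))$ sets of diameter at most $\delta^2$.

Take $2N$ points which are $\delta$-separated, with $N\ge c/\delta$, and split them into pairs. Choosing one point of each pair gives $2^N$ targets at mutual $C^0$-distances at least $\delta$. They cannot all be attained from one ensemble by flows from $\A_T$. Hence $T(\delta)\ge T$.

For Theorem~\ref{cont}(ii), place $N=\lfloor c/\delta\rfloor$ tent functions of $\theta_1$, of width $1/N$ and slope $1$, side by side. Compose their subsums with a short unit-speed geodesic. There are $e^{cN}$ subsets of $\{1,\dots,N\}$ whose pairwise symmetric differences have at least $N/4$ elements. They give $e^{cN}$ targets which are $1$-Lipschitz and at mutual $L_1$-distances at least $3\delta$. Flows from one set of the covering can bring $\alpha$ within $\delta$ of at most one of these targets. So some target is missed. $\Box$

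\section{Proof of Theorem \ref{generic}}\label{proofgeneric}

\subsection{Bernstein inequality for vector fields}

\begin{lem}\label{linear}
Let $\lambda$ be large and $W=\sum_{k=1}^qc_kg_k^*f_{j_k}$. Suppose that the flows $g_1,\ g_2g_1^{-1},\dots,\ g_qg_{q-1}^{-1}$ have total cost at most $1/(4\lambda)$. Then
\[
\|DW\|_0\le\lambda\|W\|_0+C\lambda\sqrt{a(\lambda)}\sum_k|c_k| .
\]
\end{lem}

\begin{proof}
We may assume $\sum|c_k|=1$. For $0<t\le1/(2\lambda)$ the flow
\[
G_t=\bigl(g_q^{-1}e^{tc_qf_{j_q}}g_q\bigr)\circ\dots\circ\bigl(g_1^{-1}e^{tc_1f_{j_1}}g_1\bigr)
\]
has cost at most $1/\lambda$. It is the time-$t$ map of a time-dependent field which is bounded in $C^2$ and has integral $tW$. Hence $\|G_t-\Id-tW\|_1\le Ct^2$. The definition of the defect gives
\[
\|DW\|_0\le\lambda\|W\|_0+C\lambda t+a(\lambda)/t .
\]
Take $t=\sqrt{a(\lambda)}/(2\lambda)$, or let $t\to0$ if $a(\lambda)=0$.
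\end{proof}

{\it Proof of Proposition~\ref{diff}.} For $k\le m$, Lemma~\ref{linear} applies to $W=\Delta^kf_j$, with $\sum|c_l|=2^k$. Since $\|\Delta W\|_0\le C\rho\|W\|_1$, for large $\lambda$ we get
\[
\|\Delta^{k+1}f_j\|_0\le\lambda^{-1}\bigl(\|\Delta^kf_j\|_0+2^k\sqrt{a(\lambda)}\bigr).
\]
Induction on $k$ completes the proof. $\Box$

\subsection{Proof of Proposition \ref{rankgen}}

Condition (i) is open by compactness, and so is (ii) away from the diagonal. Near the diagonal, in a chart, replace the pair $(X(x),X(y))$ by $(X(x),(X(y)-X(x))/|y-x|)$. This is uniformly close to $(X(x),DX(x)e)$, where $e=(y-x)/|y-x|$. The latter pair is surjective on $\mathcal L$ by (i). Openness follows.

For genericity we use a rank count, as in \cite{AS20}. Let $d_2$ be the dimension of the space of $2$-jets of vector fields at a point. Put $q=2d_2+2n$, $\kappa=3q$ and $r_0=\kappa+4$. Let $\mathcal P_0$ be the space of tangential projections of the polynomial vector fields of degree at most $2\kappa+1$ on the ambient space. It realizes arbitrary $\kappa$-jets at any two distinct points.

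Fix $C^r$ fields $F,G$, and let $x\ne y$ be points where $F$ does not vanish. For $p\in\mathcal P_0$ form the $2d_2\times q$ matrix of the $2$-jets at $x$ and $y$ of
\[
\ad_F^{3k}(G+p),\qquad0\le k<q .
\]
In flow-box coordinates for $F$, its entries are distinct partial derivatives of the components of $G+p$. So the matrix is a surjective affine function of $p$, and it is $C^1$ in $(x,y,p)$. Matrices of incomplete rank form a finite union of submanifolds of codimension at least $2n+1$. The same is then true of their preimage, which therefore projects to a null subset of $\mathcal P_0$. Thus for almost all $p$ the rank is full at all such pairs $(x,y)$.

Perturb $(f_1,f_2)$ by an element of $\mathcal P_0^2$. By Fubini's theorem, for almost all perturbations this conclusion holds for each of the three pairs $(f_1,f_2)$, $(f_2,f_1)$, $(f_1+f_2,f_2)$ of perturbed fields. For almost all perturbations $f_1$ and $f_2$ also have no common zero, since that is a condition of codimension $2n>n$. Then at most one of $f_1,f_2,f_1+f_2$ vanishes at a given point. So for any $x\ne y$ one of them is nonzero at both points, and Assumption~\ref{rank} holds. $\Box$

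\subsection{The defect of a typical system}

In case (i) of Theorem~\ref{generic} put $q_k=4r+1$. In case (ii) take a nondecreasing sequence of positive integers $q_k\le k$, tending to infinity so slowly that $q_{k^2}=o(\inf_{\delta\le2^{-k}}\varphi(\delta))$.

In a fixed smooth chart let $x_k=2^{-k}e_1$. Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. The field
\[
Y(x)=\sum_{k\ge k_0}2^{-kq_k}\chi\bigl(16^k(x-x_k)\bigr)e_1
\]
is of class $C^r$ in case (i) and of class $C^\infty$ in case (ii).

Suppose that $f_1$ does not vanish at the origin of the chart. Take $\lambda=2^k$, $m=q_k+2$, $\rho=8^{-k}$ and $\Delta=(e^{\rho f_1})^*-I$. For large $k$ and $1\le l\le m$, the distance from $e^{l\rho f_1}(x_k)$ to $x_k$ lies between $c8^{-k}$ and $Cm8^{-k}$. These points are outside the support of $Y$. Hence $\Delta^mY(x_k)=\pm Y(x_k)$.

It follows that the real numbers $\xi$ with
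\[
|\Delta^m(f_2+\xi Y)(x_k)|<2^{-k(q_k+1)}
\]
form a set of measure at most $C2^{-k}$. By the Borel--Cantelli lemma, for almost every $\xi$ this inequality fails for all large $k$. For the system with $f_2+\xi Y$ in place of $f_2$, Proposition~\ref{diff} then gives
\[
2^{m}\sqrt{a(2^k)}\ge\tfrac12\,2^{-k(q_k+1)},\qquad\text{whence}\qquad\Lambda(2^k)\le Ckq_k .
\]
By Fubini's theorem, this bound and Assumption~\ref{rank} both hold for almost all perturbations of any $(f_1,f_2)$ from $\mathcal P_0\times(\mathcal P_0\oplus\R Y)$. Both assertions now follow from Theorem~\ref{time} and the monotonicity of $\Lambda$. $\Box$

\section{Proof of Theorem \ref{rigid}}\label{proofrigid}

\subsection{From slowness to the existence of all brackets}

Assume (a). If $a(\lambda)\ge\lambda^{-k}$ held for a fixed $k$ and arbitrarily large $\lambda$, Theorem~\ref{time} would contradict (a). Thus $a(\lambda)=O(\lambda^{-k})$ for every $k$.

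Call a family of fields $W_t$, defined for small $t>0$, {\it admissible} if
\[
W_t=\sum_{k=1}^qc_{k,t}\,g_{k,t}^*f_{j_k},\qquad|c_{k,t}|\le t^{-m},\quad g_{k,t}\in\A_{mt},
\]
with $q,m$ independent of $t$. Then $\|W_t\|_2=O(t^{-m})$. Let $\mathcal S$ be the space of continuous fields $X$ such that $\|W_t-X\|_0=O(t^\gamma)$ for some admissible family and some $\gamma\in(0,1]$. It contains $f_1,\dots,f_s$.

Let $X\in\mathcal S$. Apply Lemma~\ref{linear} to $W_t-W_{t/2}$ with $\lambda=t^{-\gamma/2}$. This is allowed, because the total cost of the flows involved is $O(t)$. The term containing $a(\lambda)$ is smaller than any power of $t$. So $\|W_t-W_{t/2}\|_1=O(t^{\gamma/2})$. Summing over $t,t/2,t/4,\dots$ we find
\begin{equation}\label{c1}
X\in C^1,\qquad\|W_t-X\|_1=O(t^{\gamma/2}).
\end{equation}

Let $X'\in\mathcal S$ be approximated by $W_t'$; we may use the same $m$ and $\gamma$. By \eqref{c1}, $[X,X']=[W_t,W_t']+O(t^{\gamma/2})$ in $C^0$. For $g=g_{k,t}$, $f=f_{j_k}$ and $\tau=t^{2m+1}$ we have, again in $C^0$,
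\[
[g^*f,W_t']=\tau^{-1}\bigl((g^{-1}e^{\tau f}g)^*W_t'-W_t'\bigr)+O(\tau t^{-m}).
\]
Multiply by $c_{k,t}$ and sum over $k$. This gives an admissible family which is $O(t)$-close to $[W_t,W_t']$. Hence $[X,X']\in\mathcal S$, and (b) is proved.

\subsection{Smooth coordinates}

Assume (b), and let $\mathcal S$ be the space it provides. Then $\mathcal L\subset\mathcal S$. Near a point $x$ choose a frame $X_1,\dots,X_n\in\mathcal L$, and write each $X\in\mathcal S$ as $\sum_kc_X^kX_k$. The functions $c_X^k$ are $C^1$, and
\[
X_ic_X^k=c^k_{[X_i,X]}-\sum_lc_X^l\,c^k_{[X_i,X_l]} .
\]
So the algebra $\mathcal F$ which they generate consists of $C^1$ functions and is preserved by all the $X_i$.

By Assumption~\ref{rank}(i) some $E\in\mathcal L$ has a nondegenerate zero at $x$. The functions $y_k=c_E^k$ are then $C^2$ coordinates near $x$, and they belong to $\mathcal F$. Let $J$ be the matrix $(X_iy_k)$. The fields $\partial/\partial y_k$ are combinations of the $X_i$ with coefficients from $J^{-1}$. They therefore preserve the algebra $\mathcal F[1/\det J]$, which consists of $C^1$ functions. Consequently every element of $\mathcal F$ is a $C^\infty$ function of $y$. This applies to the components $Xy_k$ of each $X\in\mathcal S$.

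A transition map $\Phi$ between two such charts carries a $C^\infty$ frame to a $C^\infty$ frame. Thus $D\Phi(y)$ is a smooth function of $(y,\Phi(y))$, and $\Phi\in C^\infty$ by induction. This proves (c).

Finally assume (c), and give the new smooth structure a smooth metric. The old and new distances are equivalent, so $T(\delta)$ changes only through a bounded factor in its argument. In the new structure \eqref{smooth} gives $\Lambda(\lambda)/\log\lambda\to\infty$. The lower bound of Theorem~\ref{time} yields (a). $\Box$

\end{document}
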